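# ITERATING AN INCONSISTENT BOOTSTRAP: BIAS CORRECTION FOR ENDPOINTS AND UNSEEN SPECIES

Claude

*Autonomous unpublished manuscript*

One bootstrap correction removes the leading bias of the sample maximum for a single value of the tail index. It is shown that iteration removes it for every value, although the bootstrap is inconsistent here. If the population has a finite mean and a regularly varying tail at its endpoint, and the depth $k\to\infty$ with $\log k=o(\sqrt{\log n})$, then the bias is asymptotically that of the maximum of $n\log\log k$ observations. The cost in variance is also determined. For counting species of probability at least $1/S$ from $n\le S$ observations, some depth gives uniformly small mean squared error, relative to $S^2$, if and only if $n\log\log S/S\to\infty$. With geometric resampling weights the minimax threshold $S/\log S$ is reached.

*Key words and phrases.* Iterated bootstrap, random subsampling, bias, endpoint, number of species, entropy, branching process.

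## 1. Introduction

Loh (1984) asked what resampling can still do in the counterexample of Bickel and Freedman (1981). Let $X_1,\dots,X_n$ be independent with distribution function $F$ and finite upper endpoint $\theta$. Put $G(s)=1-F(\theta-s)$, and suppose that for some $0<\delta<\infty$,

$$\lim_{s\downarrow0}G(cs)/G(s)=c^\delta\quad\text{for all }c>0,\qquad E|X_1|<\infty. \tag{1.1}$$

Write $\nu=1/\delta$ and $a(t)=\theta-F^{-1}(1-1/t)$. The bias of the maximum $X_{(n)}$ is asymptotic to $-\Gamma(1+\nu)a(n)$. Loh's calculation shows that a bootstrap correction multiplies it by $2-(1-e^{-1})^{-\nu}$, which vanishes for only one $\delta$. His remedy, a generalized bootstrap, requires $\delta$ or an estimate of it.

The bootstrap has a remedy of its own, which is to correct the corrected estimator. Call the data level 1, and let level $j+1$ consist of $n$ draws with replacement from level $j$. If $T^{(j)}$ is the value of a statistic $T$ at level $j$, then $k-1$ rounds of correction give the estimator of *depth* $k$,

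$$\hat\theta_k=\sum_{j=1}^k(-1)^{j-1}\binom kj E_*T^{(j)}. \tag{1.2}$$

Here $E_*$ is expectation given the data. The usual argument for (1.2) is that each round gains a power of $n$. For the maximum this fails at the first round. We prove that the iteration works nevertheless, and find how much it achieves.

(i) Under (1.1), if $k\to\infty$ and $\log k=o(\sqrt{\log n})$, then for $T=X_{(n)}$,
$$E\hat\theta_k-\theta\sim-\Gamma(1+\nu)\,a(n\log\log k).$$
The leading bias thus disappears for all $\delta$ at once, with no estimate of $\delta$ and no second order condition (Theorem 4.1).

(ii) When $n\to\infty$ first and then $k\to\infty$, the same law holds for every statistic that ignores repeated values and has regularly varying bias of negative index. Iterated random subsampling never drives the relative bias to zero (Theorem 3.1).

(iii) Under (1.1), the limit law of the corrected maximum at fixed depth $k$ has variance $k^{2\sigma+o(1)}$. The constant $\sigma\approx0.26$ does not depend on $\delta$ (Theorem 3.2).

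(iv) On $S$ categories, the iterated bootstrap estimates the entropy consistently from $n\le S$ observations if $n\log\log S/S\to\infty$. It does the same for the number of species, relative to $S$, when each has probability at least $1/S$. For species this condition is also necessary for uniform mean square consistency, whatever the depth (Theorems 5.1 and 5.2).

Throughout, $\ell=\log k$ and $L=\log\log k$. Positive constants $c,C$ do not depend on $n,k,S$ or the arguments of the functions being bounded.

## 2. Survey of known results

For the maximum, $\hat\theta_2$ is the estimator of Cooke (1979). Loh (1984) identified it as a bootstrap correction and compared it with the one obtained from Hartigan's (1969) random subsamples. Later resampling methods for endpoints alter the bootstrap, for instance by reducing the resample size (Athreya and Fukuchi, 1997) or by a translation (Hall and Park, 2002).

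Formula (1.2) and its theory for smooth functionals are in Hall and Martin (1988) and Hall (1992). Koltchinskii and Zhilova (2021) treat smooth functionals in high dimension. The closest earlier work is that of Jiao and Han (2020) on continuous functions of a binomial parameter. They determine the order of the bias at fixed depth. They also show that for fixed $n$ infinite iteration leads to Lagrange interpolation, which can behave very badly. These results do not cover a finite depth growing with $n$, where the elementary bound on the correction operator is $2^k$.

Smith and van Belle (1984) applied one bootstrap correction to the number of species. For entropy, the plug-in and jackknife estimators need $n/S\to\infty$ (Paninski, 2003). Specially constructed estimators are consistent in both problems when $n\log S/S\to\infty$, and no estimator does better; see Valiant and Valiant (2011), Jiao, Venkat, Han and Weissman (2015), and Wu and Yang (2016, 2019). For species, Theorem 5.2 places the ordinary bootstrap strictly between these two thresholds.

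Several of our tools are classical. Analytic interpolation of the iterates of a critical generating function goes back to Fatou and is central to Karlin and McGregor (1966). The contour integral for alternating sums is Rice's method (Flajolet and Sedgewick, 1995). The eigenpolynomials used in Section 4 were studied by Cooper and Waldron (2000).

## 3. Iterated bootstrap and random subsample corrections

Put $\psi(s)=1-e^{-s}$, $q_1=1$ and $q_{j+1}=\psi(q_j)$. Thus $q_j$ is the probability that a branching process with Poisson(1) offspring survives $j-1$ generations. Write

$$D_kg=\sum_{j=1}^k(-1)^{j-1}\binom kj g(j).$$

The cancellation in such sums is controlled by extending $j\mapsto q_j$ to $\Omega=\mathbb C\setminus(-\infty,0]$.

A *complete Bernstein function* is analytic on $\Omega$, is nonnegative on $(0,\infty)$, and has nonnegative imaginary part in the upper half-plane. For $\operatorname{Re}t>0$ it can be written in both of the forms

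$$c_0+c_1t+\int\frac{t}{t+s}\,\mu_1(ds)=c_0+c_1t+\int(1-e^{-t\xi})\,\mu_2(d\xi),$$

with $c_0,c_1\ge0$ and positive measures $\mu_1,\mu_2$ on $(0,\infty)$. Unless it is identically zero, its reciprocal is completely monotone. See Schilling, Song and Vondraček (2012, Chapters 6 and 7).

**LEMMA 3.1.** *There is a complete Bernstein function $R$ such that $Q=1/R$ satisfies $Q(j)=q_j$ and $Q(t+1)=\psi(Q(t))$ on $\Omega$. Moreover,*

$$\operatorname{Re}R(t)\ge R(\operatorname{Re}t),\qquad |R(t)|\le|t|\,R(\operatorname{Re}t)/\operatorname{Re}t\qquad(\operatorname{Re}t>0), \tag{3.1}$$

$$Q(t)=\log(1/|t|)+O(1)\qquad(t\to0\text{ in }\Omega), \tag{3.2}$$

$$\operatorname{Re}Q(t)\ge c(1+|t|)^{-2}\qquad(t\in\Omega,\ \operatorname{Re}t\ge-\tfrac13). \tag{3.3}$$

PROOF. Define $h$ on $\mathbb C\setminus[0,1]$ by
$$1/h(z)=\int_0^1(z-s)^{-1}ds=-\log(1-1/z).$$
It preserves the upper and lower half-planes and maps $(1,\infty)$ increasingly onto $(0,\infty)$. Also $h(z)-z\to-\frac12$ as $z\to\infty$. The numbers $r_j=1/q_j$ satisfy $h(r_{j+1})=r_j$ and $r_j\to\infty$, so $r_{j+1}-r_j\to\frac12$.

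Let $R_m(t)=h^{\circ m}(r_m+t/2)$. Since $h^{\circ(m-1)}(r_m)=1$, this is an analytic map of $\Omega$ into itself, and it is a complete Bernstein function. It takes the value $r_j$ at $2(r_{m+j}-r_m)$, which tends to $j$. By Montel's theorem a subsequence converges locally uniformly to a complete Bernstein function $R$ with $R(j)=r_j$. Being nonconstant, $R$ maps $\Omega$ into itself and is strictly increasing on $(0,\infty)$.

For $t>0$ we have $h(r_m+(t+1)/2)=r_m+t_m/2$ with $t_m\to t$. Hence $h(R_m(t+1))=R_m(t_m)$, and in the limit $h(R(t+1))=R(t)$. This identity continues analytically to $\Omega$. It gives $e^{-Q(t)}=1-Q(t+1)$ and $|\operatorname{Im}Q|\le\pi$. Since $1-Q(t+1)\sim R'(1)t$ as $t\to0$, and $R'(1)>0$, we obtain (3.2).

The inequalities (3.1) hold for each of $1$, $t$ and $t/(t+s)$, and so for $R$. For (3.3), put $z=R(t+1)$. By (3.1) and concavity, $\operatorname{Re}z\ge R(\frac23)\ge\frac23$ and $|z|\le\frac32|t+1|$. The result follows from
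$$|e^{-Q(t)}|^2=|1-1/z|^2=1-(2\operatorname{Re}z-1)/|z|^2.\qquad\square$$

In particular $R(0+)=0$, the ratio $R(t)/t$ is nonincreasing, and $q_j\ge1/j$.

Let $0<\alpha<1$, and let $g$ be analytic and $O(|t|^{k-1})$ on $\operatorname{Re}t\ge\alpha$. The residue theorem gives

$$D_kg=\frac1{2\pi i}\int_{\operatorname{Re}t=\alpha}g(t)\rho_k(t)\,dt,\qquad \rho_k(t)=\frac1t\prod_{j=1}^k\Big(1-\frac tj\Big)^{-1}. \tag{3.4}$$

Using $|1-t/j|\ge c(1+|t|)$ for $j\le m$ and $|1-t/j|\ge1-\operatorname{Re}t/j$ for $j>m$, we have

$$|\rho_k(t)|\le C_{m,\alpha}\,k^{\operatorname{Re}t}\,|t|^{-1}(1+|t|)^{-m}\qquad(k\ge m,\ -1\le\operatorname{Re}t\le\alpha). \tag{3.5}$$

**LEMMA 3.2.** *Let $e_k(y)=D_ke^{-yQ}$. For each $m$, all sufficiently large $k$, and all $y\ge0$,*
$$|e_k(y)-e^{-Ly}|\le C(y+1/L),\qquad |e_k(y)|\le C_m(1+Ly)^{-m}.$$

PROOF. By (3.3), the line in (3.4) can be moved to the contour $\mathcal C_k$ made of

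- the arc $|t|=1/\ell$, $|\arg t|\le3\pi/4$;
- the two segments $\arg t=\pm3\pi/4$ joining this arc to $(-1\pm i)/3$;
- the two rays $\operatorname{Re}t=-\frac13$, $|\operatorname{Im}t|\ge\frac13$.

Call the part with $|t|\le\ell^{-1/2}$ inner and the rest outer. By (3.5),

$$\int_{\rm inner}\{1+\log(\ell|t|)\}|\rho_k|\,|dt|\le C,\qquad \int_{\rm outer}(1+|t|)^{2m}|\rho_k|\,|dt|\le C_m\sqrt\ell\,e^{-\sqrt{\ell/2}}. \tag{3.6}$$

The last bound is smaller than any power of $1/L$ for large $k$.

On the inner part, (3.2) gives $|Q-L|\le C\{1+\log(\ell|t|)\}$, and $|e^{-yQ}-e^{-yL}|\le y|Q-L|$. On the outer part this difference is at most 2. Since $D_k1=1$, the first assertion follows.

For the second, use $\operatorname{Re}Q\ge L/3$ on the inner part. On the outer part, (3.3) gives $|e^{-yQ}|\le C_m(1+|t|)^{2m}(1+y)^{-m}$. □

In the next theorem the observations may lie in any space. For random subsampling, each level in (1.2) is a uniformly chosen nonempty subsample of the preceding level.

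**THEOREM 3.1.** *Let $T$ depend on a sample only through the set of its distinct values. Suppose that $\beta(m)=ET(X_1,\dots,X_m)-\theta$ is finite for all $m$, and that $\beta$ or $-\beta$ is regularly varying with index $-\nu<0$.*

(i) *For the bootstrap and fixed $k$, $(E\hat\theta_k-\theta)/\beta(n)\to b_k(\nu)=D_kR^\nu$. For every $\nu>0$,*
$$b_k(\nu)\sim(\log\log k)^{-\nu}\qquad(k\to\infty).$$
*If $\nu\le1$, then $b_k(\nu)$ is positive and strictly decreasing in $k$.*

(ii) *For random subsampling the limit is $2^{-\nu}\{1-(1-2^\nu)^k\}$. As $k\to\infty$ this tends to $2^{-\nu}$ if $\nu<1$, alternates between 0 and 1 if $\nu=1$, and is unbounded if $\nu>1$.*

PROOF. Let $A_j$ be the number of original indices present at level $j$. These indices are independent of the data, so $ET^{(j)}-\theta=E\beta(A_j)$.

For the bootstrap, trace the draws backwards. This shows that $A_{j+1}$ is distributed as the number of occupied cells when $A_j$ balls are thrown into $n$ cells. By induction and the bounded differences inequality, $P(|A_j/n-q_j|>\varepsilon)$ is exponentially small in $n$. Since $\beta$ is bounded and regularly varying, $E\beta(A_j)/\beta(n)\to q_j^{-\nu}$. For random subsampling the same argument applies with $2^{1-j}$ in place of $q_j$, and (ii) follows from the binomial theorem.

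Next,
$$L^\nu b_k(\nu)=\frac1{\Gamma(\nu)}\int_0^\infty v^{\nu-1}e_k(v/L)\,dv\to1$$
by Lemma 3.2 and dominated convergence.

If $\nu\le1$, then $R^\nu$ is a complete Bernstein function vanishing at 0. It is not linear, by (3.2), so its measure $\mu_2$ is nonzero. Now $b_k(\nu)=\int(1-e^{-\xi})^k\mu_2(d\xi)$ for $k\ge2$, with an additional term $c_1\ge0$ for $k=1$. □

Besides the maximum, the theorem covers, for example, the area of the convex hull of a uniform sample from a disc, where $\nu=2/3$. Table 3.1 gives some values. Its last column refers to Section 6.

TABLE 3.1. *Limiting relative bias at depths $k=2,3,4$*

| $\nu$ | Bootstrap | Random subsamples | Geometric weights |
|---|---|---|---|
| 1/2 | .742, .688, .662 | .586, .757, .686 | .586, .489, .443 |
| 1 | .418, .388, .372 | 0, 1, 0 | 0, 0, 0 |
| 2 | −.503, .047, .059 | −2, 7, −20 | −2, 0, 0 |

We next write the bootstrap estimator explicitly. For $0\le y\le n$ let $Bf(y)=Ef(N)$, where $N$ is binomial $(n,y/n)$. Put $f_s(y)=e^{-sy}$, and let $f_\infty$ be the indicator of $\{0\}$. Then $Bf_s(y)=(1-y\psi(s)/n)^n\le f_{\psi(s)}(y)$. The probability that level $j$ avoids a set of probability $y/n$ is

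$$p_j(y)=B^jf_\infty(y)=E(1-y/n)^{A_j}\le e^{-yq_j}. \tag{3.7}$$

Given the data, level $j$ avoids $i$ specified observations with probability $p_{j-1}(i)$, where $p_0=f_\infty$. Define

$$W=\sum_{j=1}^k(-1)^{j-1}\binom kjp_{j-1}=\sum_{l=0}^{k-1}(I-B)^lf_\infty,\qquad e_{n,k}=BW=f_\infty-(I-B)^kf_\infty. \tag{3.8}$$

For $T=X_{(n)}$ we obtain

$$\hat\theta_k=X_{(n)}-\sum_{i=1}^{n-1}W(i)\,(X_{(n-i+1)}-X_{(n-i)}),\qquad \theta-E\hat\theta_k=\int_0^\infty e_{n,k}(nG(s))\,ds. \tag{3.9}$$

No nested simulation is needed to compute $\hat\theta_k$.

Let $\sigma\in(0,1)$ solve $Q(\sigma)=2$. Since $R'(t)\to\frac12$ as $t\to\infty$, we have $\sigma=\lim_m2\{1/\psi^{\circ m}(2)-1/q_m\}$. Numerically $\sigma\approx0.26$.

**THEOREM 3.2.** *Assume (1.1), and let $T=X_{(n)}$. For fixed $k$, $(\theta-\hat\theta_k)/a(n)$ converges in distribution to*
$$Z_k=\tau_1^\nu+\sum_{i\ge1}w_k(i)(\tau_{i+1}^\nu-\tau_i^\nu),\qquad w_k(i)=D_k(1-Q)^i,$$
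*where $\tau_1<\tau_2<\cdots$ are the points of a unit Poisson process. As $k\to\infty$, $\operatorname{Var}Z_k=k^{2\sigma+o(1)}$.*

PROOF. The variables $(\theta-X_{(n-i+1)})/a(n)$ converge jointly to the $\tau_i^\nu$, and $p_{j-1}(i)\to(1-q_j)^i$. So $E_*(\theta-T^{(j)})/a(n)$ is a series of nonnegative terms whose partial sums converge jointly to those of $\tau_1^\nu+\sum_i(1-q_j)^i(\tau_{i+1}^\nu-\tau_i^\nu)$. Its mean converges to the mean $\Gamma(1+\nu)q_j^{-\nu}$ of that series, by the proof of Theorem 3.1. By Fatou's lemma the remainders are asymptotically negligible in mean. This proves the convergence in distribution.

For the upper bound fix $\alpha\in(\sigma,1)$. Then $R(\alpha)>\frac12$, so on $\operatorname{Re}t=\alpha$, by (3.1),
$$|1-Q|^2=1-(2\operatorname{Re}R-1)/|R|^2\le1-c|t|^{-2}.$$
Hence $\sum_ii^\nu|1-Q|^i\le C|t|^{2\nu+2}$. By (3.4) and (3.5), $\sum_ii^\nu|w_k(i)|\le C_\alpha k^\alpha$ for large $k$. Minkowski's inequality gives $EZ_k^2\le C_\alpha k^{2\alpha}$.

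For the lower bound let $u>0$. The function $e^{uQ}$ is completely monotone, so $e^{uQ(t)}=\int e^{-t\xi}\eta_u(d\xi)$ for a positive measure $\eta_u$. Thus
$$e_k(-u)=\int\{1-(1-e^{-\xi})^k\}\,\eta_u(d\xi)\ge\tfrac12\eta_u[0,\ell].$$
The probability measure $e^{-\sigma\xi-2u}\eta_u(d\xi)$ has mean $u|Q'(\sigma)|$ and variance $uQ''(\sigma)$. Choose $u$ so that this mean is $\ell-\ell^{2/3}$. By Chebyshev's inequality the measure gives mass tending to 1 to $[\ell-2\ell^{2/3},\ell]$. Therefore $e_k(-u)\ge e^{2u}k^{\sigma-o(1)}$. But $e_k(-u)=e^u\sum_{i\ge0}w_k(i)(-u)^i/i!$, so

$$E|w_k(N)|\ge k^{\sigma-o(1)}, \tag{3.10}$$

where $N$ is Poisson with mean $u=O(\ell)$.

The coefficient of $\tau_i^\nu$ in $Z_k$ is $w_k(i-1)-w_k(i)$, where $w_k(0)=1$. Given the other points, $\tau_i$ is uniform between its neighbours, with $\tau_0=0$. With probability bounded away from zero, that interval has length at least 1 and lies in $[0,4(i+1)]$. The conditional variance of $\tau_i^\nu$ is then at least $ci^{-2}$. It follows that
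$$\operatorname{Var}Z_k\ge ci^{-2}\{w_k(i-1)-w_k(i)\}^2,$$
and hence $|w_k(i)|\le1+Ci^2(\operatorname{Var}Z_k)^{1/2}$. Substitution in (3.10) completes the proof. □

## 4. Depth increasing with the sample size

To obtain a single sequence of estimators that works for every $F$, we must let $k$ grow with $n$. The first step replaces the bound $2^k$ on $(I-B)^k$ by a much smaller one. For absolutely continuous $f$ on $[0,n]$, write $\|f\|^2=\int_0^nf'(y)^2dy$.

**LEMMA 4.1.** *If $k\ge2$ and $\ell\le n^{1/3}/7$, then $\|(I-B)^lf\|\le e^{C\ell^2}\|f\|$ for $0\le l\le k$.*

PROOF. Rescale $[0,n]$ to $[0,1]$. Then $(Bf)'=Kf'$, where
$$Kg(x)=n\sum_{i=0}^{n-1}v_i(x)\int_{i/n}^{(i+1)/n}g,\qquad v_i(x)=\binom{n-1}ix^i(1-x)^{n-1-i}.$$
On $L^2[0,1]$, $KK^*g=n\sum_iv_i\int v_ig$ is Durrmeyer's operator. For $m<n$, the orthonormal Legendre polynomial $\pi_m$ is an eigenfunction of it (Derriennic, 1981), with eigenvalue
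$$s_m^2=\prod_{i=1}^m\frac{n-i}{n+i}\le e^{-m^2/n}.$$
In particular $K$ is a contraction.

The operator $B$ preserves the degree of a polynomial of degree $m\le n$, and multiplies its leading coefficient by $\lambda_m=\prod_{i<m}(1-i/n)$. So in the basis $\pi_0,\dots,\pi_{n-1}$ we have $K=\Delta+U$, where $\Delta$ is diagonal with entries $\lambda_{m+1}$ and $U$ is strictly triangular. Row $m$ of $K$ has squared length at most $\int(K^*\pi_m)^2=s_m^2$. Also
$$\lambda_{m+1}^2/s_m^2=\prod_{i=1}^m(1-i^2/n^2)\ge1-m^3/n^2.$$
Hence row $m$ of $U$ has squared length at most $s_m^2m^3/n^2$.

On the circle $|1-z|=1+1/k$ we have $|z-\lambda_{m+1}|\ge\lambda_{m+1}+1/k$. The squared Hilbert–Schmidt norm of $U_z=(z-\Delta)^{-1}U$ is therefore at most
$$\sum_m\frac{s_m^2\,m^3}{n^2(\lambda_{m+1}+1/k)^2}.$$
For $m\le2\sqrt{n\ell}$ we have $m^3\le n^2/2$, so $s_m^2\le2\lambda_{m+1}^2$. These terms total at most $32\ell^2$. Each later term is at most $k^2e^{-m^2/n}m^3/n^2\le e^{-m^2/2n}m^3/n^2$, and their sum is bounded.

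Carleman's inequality states that a nilpotent matrix $V$ satisfies $\|(I-V)^{-1}\|_{\rm op}\le\exp\{(1+\|V\|_{\rm HS}^2)/2\}$ (Dunford and Schwartz, 1963, Section XI.6). So $(z-K)^{-1}=(I-U_z)^{-1}(z-\Delta)^{-1}$ has norm at most $e^{C\ell^2}$ on the circle. There $|1-z|^l\le e$, and Cauchy's formula bounds $(I-K)^l$ on polynomials of degree less than $n$. For general $g$, use $(I-K)^lg=g-\sum_{j<l}(I-K)^jKg$. □

Let $\mathcal Pf(y)=Ef(N)$ with $N$ Poisson of mean $y$. Then $\mathcal Pf_s=f_{\psi(s)}$ and $e_k=f_\infty-(I-\mathcal P)^kf_\infty$. For use in Section 5 we also treat the function

$$\phi(y)=y\log y=\int_0^\infty\{f_s(y)-1+y\psi(s)\}\,s^{-2}ds. \tag{4.1}$$

**LEMMA 4.2.** *Under the conditions of Lemma 4.1, for $f=f_\infty$ or $f=\phi$, and $0\le y\le n$,*
$$|(I-B)^kf(y)-(I-\mathcal P)^kf(y)|\le(y/n)^{1/2}e^{C\ell^2}.$$

PROOF. The difference equals $\sum_{l<k}(I-B)^{k-1-l}g_l$, where $g_l=(\mathcal P-B)(I-\mathcal P)^lf$, and it vanishes at 0. By Lemma 4.1 and the Cauchy–Schwarz inequality, it suffices to show that $|g_l'|\le C\sqrt k/n$ on $[0,n]$.

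First take $f=f_s$. Write $s=Q(u)$, with $u=0$ for $s=\infty$, and put $p=\psi(s)=Q(u+1)$. Then
$$g_l(y)=\sum_{j=0}^l(-1)^j\binom ljH(y,Q(u+1+j)),\qquad H(y,q)=e^{-yq}-(1-yq/n)^n.$$
Let $q=Q(u+1+t)$ with $\operatorname{Re}t\ge0$. By (3.1), $\operatorname{Re}(1/q)\ge1/p\ge1$ and $|1/q|\le(1+|t|)/p$. Hence
$$|q|\le p,\qquad |q|^2\le\operatorname{Re}q,\qquad \operatorname{Re}q\ge p(1+|t|)^{-2}.$$
With $x=y/n$, both $e^{-xq}$ and $1-xq$ have modulus at most $e^{-x\operatorname{Re}q/2}$. They differ by at most $|xq|^2/2$, and $|1-e^{-xq}|\le|xq|$. Since $\partial_yH=-q\{e^{-nxq}-(1-xq)^{n-1}\}$,
$$|\partial_yH|\le\frac Cn\,yp^2(1+yp)\,e^{-y\operatorname{Re}q/2}\le\frac Cn\,(1+|t|)^6\frac{yp^2}{(1+yp)^2}.$$
For $l\ge7$, apply (3.4) and (3.5) with $\alpha=\frac12$ to the terms with $j\ge1$. Bound the term $j=0$, and all terms when $l<7$, directly. This gives
$$|g_l'(y)|\le C\sqrt k\,n^{-1}yp^2(1+yp)^{-2}.$$
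The choice $p=1$ settles $f_\infty$.

Both $B$ and $\mathcal P$ fix linear functions. So for $\phi$ we integrate the last bound against $s^{-2}ds$. As $p$ is comparable to $\min(s,1)$, the integral of $yp^2(1+yp)^{-2}s^{-2}$ is bounded uniformly in $y$. □

**THEOREM 4.1.** *Assume (1.1), let $T=X_{(n)}$, and suppose that*

$$k=k_n\to\infty,\qquad\log k=o(\sqrt{\log n}). \tag{4.2}$$

*Then $E\hat\theta_k-\theta\sim-\Gamma(1+\nu)\,a(n\log\log k)$. In particular, the ratio of the bias of $\hat\theta_k$ to that of $X_{(n)}$ tends to zero, whatever the value of $\delta$.*

PROOF. Let $x=y/n$ and $1\le j\le k$. By (3.7), $p_j(y)\le e^{-y/k}$. For $x\ge\frac12$ we also have $p_j(y)\le2(1-x)p_j(n/2)$, because $A_j\ge1$. In either case $p_j(y)\le2(1-x)e^{-y/2k}$.

Put $Y=2k(k+\log^2n)$, which is $n^{o(1)}$. The preceding bound and Lemma 4.2 give

$$|e_{n,k}(y)|\le2(1-x)e^{-\log^2n}\quad(y>Y),\qquad |e_{n,k}(y)-e_k(y)|\le n^{-1/2+o(1)}\quad(y\le Y). \tag{4.3}$$

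In (3.9), the range $nG(s)>Y$ contributes at most $2(\theta-EX_1)e^{-\log^2n}=o(a(nL))$. The remaining range has length at most $a(n/2Y)$ for large $n$, and this is $n^{o(1)}a(nL)$ by regular variation. On that range we may therefore replace $e_{n,k}$ by $e_k$.

Now substitute $s=a(nL)v$. For each $v>0$ we have $nLG(s)\to v^\delta$, so $e_k(nG(s))\to\exp(-v^\delta)$ by Lemma 3.2. Throughout the range $s$ tends to zero uniformly, so Potter's bounds give $nLG(s)\ge v^{\delta/2}/2$ for $v\ge1$ and large $n$. The second bound of Lemma 3.2, with $m>2/\delta$, justifies dominated convergence. The limit is $\int_0^\infty\exp(-v^\delta)\,dv=\Gamma(1+\nu)$. □

The next theorem shows that the double logarithm is a limitation at every depth. A sample of size $\Lambda n$ misses a set of probability $y/n$ with probability about $e^{-\Lambda y}$. We therefore regard $\Lambda=-e_{n,k}'(0)$ as the factor by which iteration enlarges the sample. Depth $k=\infty$ means the limit as $k\to\infty$ with $n$ fixed; the proof shows that it exists.

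**THEOREM 4.2.** *For all $n\ge2$ and $1\le k\le\infty$,*
$$e_{n,k}(y)\ge\exp(-\Lambda y-2y^2)\qquad(0\le y\le\tfrac12).$$
*If $\Lambda\ge4$, then*
$$\max_{0\le i\le n}|W(i)|\ge\exp(e^{\Lambda-4}).$$
*Also $e_{n,\infty}(y)=\prod_{i=1}^n(1-y/i)$.*

PROOF. The polynomial $\Pi_n(y)=\prod_{i\le n}(1-y/i)$ agrees with $f_\infty$ on $\{0,\dots,n\}$. Since $1=\lambda_1>\lambda_2>\dots>\lambda_n>0$, we can write $\Pi_n=\chi_1+\dots+\chi_n$, where $\deg\chi_m\le m$ and $B\chi_m=\lambda_m\chi_m$. The operator $B$ preserves values at 0 and $n$, so $\chi_m$ vanishes there for $m\ge2$. The partial sums $\Pi_d=\chi_1+\dots+\chi_d$ therefore satisfy $\Pi_d(0)=1$ and $\Pi_d(n)=0$. With $\lambda_{n+1}=0$,

$$e_{n,k}=\sum_{m=1}^n\{1-(1-\lambda_m)^k\}\chi_m=\sum_{d=1}^n\omega_d\Pi_d,\qquad\omega_d=(1-\lambda_{d+1})^k-(1-\lambda_d)^k. \tag{4.4}$$

The $\omega_d$ are nonnegative and sum to 1. On the integers, $W$ is the first sum with $\chi_m/\lambda_m$ in place of $\chi_m$. This gives the limits as $k\to\infty$.

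We claim that

$$\Pi_d(y)=\prod_{i=1}^d(1-y/y_{d,i})\quad\text{with real }y_{d,i}\ge i. \tag{4.5}$$

This is clear for $d=n$, so let $d<n$. The matrix of $B$ on $\{1,\dots,n-1\}$ is a Vandermonde matrix with increasing positive nodes, up to positive scaling of rows and columns. It is therefore strictly totally positive. Its eigenvalues are $\lambda_2,\dots,\lambda_n$.

For such a matrix, order the eigenvectors by decreasing eigenvalue. The Gantmacher–Krein theorem says that a nonzero combination of those numbered $d$ and higher has at least $d-1$ strict changes of sign (Pinkus, 2010, Chapter 5). On $\{1,\dots,n-1\}$, $\Pi_d=-\sum_{m>d}\chi_m$ is such a combination. It is nonzero, since otherwise $\Pi_d$ would have $n$ zeros. So $\Pi_d$ has $d-1$ zeros in $(1,n-1)$, the $i$th exceeding $i$, and one more at $n$. This proves (4.5).

Put $\Lambda_d=\sum_i1/y_{d,i}$, so that $\Lambda=\sum_d\omega_d\Lambda_d$. For $0\le z\le\frac12$ we have $\log(1-z)\ge-z-z^2$. Hence $\Pi_d(y)\ge\exp(-\Lambda_dy-2y^2)$ for $0\le y\le\frac12$, and Jensen's inequality gives the first assertion.

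The function $(1+z)e^{-z}$ decreases from 1 on $z\ge0$. So for $u\ge1$, with $\gamma$ Euler's constant,
$$\Pi_d(-u)\ge e^{u\Lambda_d}\prod_{i\ge1}(1+u/i)e^{-u/i}=\frac{e^{u(\Lambda_d-\gamma)}}{\Gamma(1+u)}\ge e^{u(\Lambda_d-1-\log u)}.$$
By Jensen's inequality, $e_{n,k}(-u)\ge e^{u(\Lambda-1-\log u)}$. On the other hand, the polynomial identity $e_{n,k}=BW$ gives
$$|e_{n,k}(-u)|\le(1+2u/n)^n\max_i|W(i)|\le e^{2u}\max_i|W(i)|.$$
Take $u=e^{\Lambda-4}$. □

## 5. Unseen species and entropy

Let the observations fall in categories with probabilities $x_r$, and let $N_r$ be the counts. If $T$ is the number of categories observed, (1.2) becomes $\sum_r\{1-W(N_r)\}$. Let $\mathcal R(n,k,S)$ be its largest root mean squared error, divided by $S$, over populations whose nonzero probabilities are all at least $1/S$.

If $T$ is the empirical entropy, (1.2) becomes
$$\log n-n^{-1}\sum_rg(N_r),\qquad g=\sum_{l<k}(I-B)^l\phi.$$
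Let $\mathcal H(n,k,S)$ be its largest root mean squared error over populations with at most $S$ categories.

**THEOREM 5.1.** *Under (4.2), for all large $n$ and all $S\ge n$,*
$$\mathcal R(n,k,S)+\mathcal H(n,k,S)\le\frac{CS}{n\log\log k}.$$

PROOF. *Species.* The bias is $-\sum_re_{n,k}(nx_r)$, summed over the at most $S$ species present. By (4.3) and Lemma 3.2, each term is at most $CS/(nL)+n^{-1/2+o(1)}$ in absolute value.

The functions $e_l$ are uniformly bounded on $[0,\infty)$. So (3.8) and Lemma 4.2 give $\max_i|W(i)|\le n^{o(1)}$. Changing one observation changes at most two counts. By the Efron–Stein inequality the variance is at most $n^{1+o(1)}$. This proves the bound for $\mathcal R$.

*Entropy.* The bias is $n^{-1}\sum_r(I-B)^k\phi(nx_r)$. Substituting $s=Q(u)$ in (4.1) gives
$$(I-\mathcal P)^k\phi(y)=\int_0^\infty\kappa(y,u)\,dR(u),\qquad\kappa(y,u)=e^{-yQ(u)}-D_ke^{-yQ(u+\cdot)}.$$
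Integration over $\mathcal C_k$, with (3.3) and (3.6), shows that $|\kappa|\le C$. So the range $u\le\ell^{-1/2}$ contributes at most $CR(\ell^{-1/2})\le C/L$.

For larger $u$, move the line in (3.4) to $\operatorname{Re}t=-u/2$. The residue at 0 cancels the first term of $\kappa$. Since $|1-t|\ge|t|$ on this line,
$$|\kappa(y,u)|\le\frac1u\prod_{j=2}^k\Big(1+\frac u{2j}\Big)^{-1}\le\frac{Ce^{-\sqrt\ell/2}}{u(1+u/4)}\qquad(u\ge\ell^{-1/2}).$$
Here $R'(u)\le R(u)/u\le\sqrt\ell$, so this range contributes $o(1/L)$. By Lemma 4.2, the absolute bias is at most
$$\frac{CS}{nL}+n^{-1+o(1)}\sum_r\sqrt{x_r}\le\frac{CS}{nL}+n^{-1+o(1)}\sqrt S\le\frac{C'S}{nL}.$$

For the variance, note that $(B\phi)'(y)=E\{\phi(N+1)-\phi(N)\}$, with $N$ binomial $(n-1,y/n)$. We have
$$|\phi(i+1)-\phi(i)-\log(i+1)-1|\le(i+1)^{-1},\qquad E(N+1)^{-1}\le\min(1,1/y).$$
Jensen's inequality gives $\log y\le E\log(N+1)\le\log(y+1)$. Thus $|(B\phi-\phi)'(y)|\le\log(1+1/y)+\min(1,1/y)$, and $\|(I-B)\phi\|\le C$. By Lemma 4.1, $|g(i+1)-g(i)|\le n^{o(1)}$ for $0\le i<n$. The Efron–Stein inequality bounds the variance by $n^{-1+o(1)}$. □

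**THEOREM 5.2.** *Let $S\to\infty$ and $n=n(S)\le S$. There are depths $k=k(S)\in\{1,2,\dots,\infty\}$ with $\mathcal R(n,k,S)\to0$ if and only if*
$$n\log\log S/S\to\infty.$$
*When this holds, $k=\lceil\exp\{(\log n)^{1/3}\}\rceil$ makes both $\mathcal R$ and $\mathcal H$ tend to zero.*

PROOF. Sufficiency follows from Theorem 5.1, since $L\sim\frac13\log\log S$ for this $k$.

For necessity, suppose that $\mathcal R\to0$ while $n\log\log S\le AS$ along a subsequence. We may take $n\ge2$, since for $n=1$ the estimator equals 1. For the uniform population on $S$ species, Theorem 4.2 gives
$$\mathcal R\ge e_{n,k}(n/S)\ge\exp(-\Lambda n/S-1)$$
for large $S$. Hence $\Lambda\ge2\log\log S$ eventually. The same theorem then gives

$$\max_i|W(i)|\ge\exp(e^{-4}\log^2S). \tag{5.1}$$

Put $V=1-W$, so that $V(0)=0$ and $V(n)=1$. Take any nonnegative counts $(i,j,n-i-j)$. The population with these relative frequencies belongs to our class, because $1/n\ge1/S$. Under it these counts are the most probable outcome, so they have probability at least $(n+1)^{-2}$. Once $\mathcal R\le1$, it follows that
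$$|V(i)+V(j)+V(n-i-j)|\le J:=3+(n+1)S.$$
Comparing $(i,1,n-i-1)$ with $(i+1,0,n-i-1)$ gives $|V(i+1)-V(i)-V(1)|\le2J$. Hence $|V(i)-iV(1)|\le2Ji$. Taking $i=n$ shows that $|V(1)|\le2J+1$. Therefore $\max_i|V(i)|\le n(4J+1)=O(S^3)$, which contradicts (5.1). □

## 6. A bootstrap with geometric weights

Loh's generalized bootstrap tunes the resampling probabilities to $\delta$. Under iteration, a change that does not involve $\delta$ removes one of the two logarithms.

Form each level from the preceding one by replacing each member, independently, by $m$ copies with probability $2^{-m-1}$, $m\ge0$. Give $T$ the value 0 on an empty sample. The survival recursion becomes $q\mapsto q/(1+q)$, so each observation reaches level $j$ with probability $1/j$.

**THEOREM 6.1.** *Use these weights in (1.2).*

(i) *Under the assumptions of Theorem 3.1, the limiting relative bias at depth $k$ is $D_kt^\nu$. It is zero when $\nu$ is an integer less than $k$, and $(\log k)^\nu D_kt^\nu\to1/\Gamma(1-\nu)$ for every $\nu>0$.*

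(ii) *If $n\le S$, $n\log S/S\to\infty$ and $k=\lfloor\sqrt S\rfloor$, then $\mathcal R(n,k,S)\to0$.*

The asymptotic formula for the sum in (i) is classical (Flajolet and Sedgewick, 1995). The condition $n\log S/S\to\infty$ in (ii) is necessary for any estimator (Wu and Yang, 2019). Laguerre polynomials play a similar role in the smoothed Good–Toulmin estimators of Orlitsky, Suresh and Wu (2016).

PROOF. (i) Repeat the proof of Theorem 3.1 with $A_j$ binomial $(n,1/j)$. For integer $\nu<k$, the sum is a $k$th difference of a polynomial of lower degree. For the limit, integrate over $\mathcal C_k$ and put $t=z/\ell$. Then $\rho_k(z/\ell)/\ell\to e^z/z$, (3.5) supplies domination, and Hankel's integral gives $1/\Gamma(1-\nu)$.

(ii) Let $M$ be the maximum of $k$ standard exponential variables, and let $\mathcal L_i$ be the Laguerre polynomial of degree $i$. The density of $M$ at $\xi$ is $D_k(te^{-t\xi})$, and $\int_0^\infty je^{-j\xi}\mathcal L_i(x\xi)\,d\xi=(1-x/j)^i$. So the estimator is $\sum_r\{1-W(N_r)\}$ with $W(i)=E\mathcal L_i(M)$. A species of probability $x$ contributes $-E\mathcal L_n(xM)$ to its bias.

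We use the bounds $|\mathcal L_i(u)|\le e^{u/2}$ for $u\ge0$, and $|\mathcal L_n(u)|\le C(nu)^{-1/4}$ for $1/n\le u\le1$ (Szegő, 1975, (7.21.3) and Theorem 7.6.4). Since $Ee^{M/2}=4^k/\binom{2k}k\le2\sqrt k$, the variance is $O(nk)=o(S^2)$. The species with $x>1/\log^2S$ contribute at most $2\sqrt k\log^2S=o(S)$ to the bias.

Now let $1/S\le x\le1/\log^2S$. The event $\frac12\log k\le M\le\log^2S$ has probability tending to 1. On it, $xM\le1$ and $nxM\to\infty$ uniformly, so $\mathcal L_n(xM)\to0$ uniformly. The complement contributes $o(1)$ by the Cauchy–Schwarz inequality, because $Ee^{xM}\le(4k)^x$ is bounded. The total bias is therefore $o(S)$. □

## 7. Remarks

Some upper limit on the depth is needed in Theorem 4.1. Take $G(s)=s^\delta$ on $[0,1]$ with $\delta<\frac12$. At infinite depth,
$$\theta-E\hat\theta_\infty=\nu n^{-\nu}\int_0^ny^{\nu-1}\Pi_n(y)\,dy.$$
Since $|\Pi_n|\le\binom nm^{-1}$ on $[m,m+1]$, the range $y\le n-1$ contributes $O(n^{-\nu}+n^{-3})$. For $0<z<1$ we have $|\Pi_n(n-z)|=(z/n)\prod_{i<n}(1-z/i)$, with constant sign. The last unit interval thus contributes an amount asymptotic in size to $\nu(n\log n)^{-2}$. This is of larger order than the bias of $X_{(n)}$ itself. We do not know the widest range of $k$ in which Theorem 4.1 holds, nor whether the necessity part of Theorem 5.2 holds for entropy.

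Theorem 4.1 concerns bias only. By Theorem 3.2, deep iteration is not a way to lower the mean squared error of a single maximum. The position is different when bias dominates, as it does in Section 5. Suppose that in Theorem 3.1 the variance $v(m)$ of $T(X_1,\dots,X_m)$ is finite and $o(\beta(m)^2)$. Then $\operatorname{Var}(E_*T^{(j)})\le Ev(A_j)=o(\beta(n)^2)$. The ratio of the mean squared error of $\hat\theta_k$ to that of $T$ therefore tends to $b_k(\nu)^2$, which can be made arbitrarily small.
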